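# Krichevsky's Constant as the Exact Price of Windowed Coding for Non-Stationary Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Compressors and change detectors often follow a non-stationary source by counting letters in a moving window or by discounting old counts. Sunehag, Shao and Hutter bounded the one-step redundancy of the windowed Krichevsky-Trofimov estimator by a Kullback-Leibler divergence plus an asymptotic remainder that is unbounded near the ends of the parameter range. We determine the best remainder that holds for all sources. For a window of $n$ letters and an alphabet of size $k$, at most a constant fraction of $n$, it is $\ln(1+\frac{k-1}{n}(\beta_0+O(1/n)))$, where $\beta_0=0.50922\ldots$ is Krichevsky's constant. An add-constant rule attains it, with an explicit bound for every $n$, every $k$ and every sequence of parameters. No estimator of any form does better, although $1/2$ is achievable for stationary sources. The upper bound extends to discounted counts. For discount rate $\gamma$ and a long stationary past, the best remainder among add-constant rules is asymptotically $(k-1)\gamma/4$.

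*Keywords:* Non-stationary sources, redundancy, minimax prediction, moving window, discounting, change point, outlier

## 1 Introduction

A sequential probability estimate can be used both to compress a time series and to monitor it. Its negative logarithm is the length of an arithmetic code, and unusually long code words point to outliers or changes (Yamanishi and Takeuchi 2002). When the source varies, the estimate has to forget. The cheapest ways to do so are to keep a window of recent letters or to discount the counts, as in O'Neill et al. (2012).

Sunehag et al. (2012) analysed the windowed Krichevsky-Trofimov (KT) estimator for this purpose. Suppose that $n$ bits are drawn with parameter $p$ and the next with parameter $q$, where $0<p\le q<1$. After collecting terms, their main theorem bounds the redundancy of that next bit by

$$KL(q\|p)+\frac1n\left[\frac32\left(\frac qp+\frac{1-q}{1-p}\right)-1+o(1)\right].$$

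The divergence would be paid even by a coder that knew $p$, and the remainder is the cost of estimation. Its coefficient is $2$ when nothing changes and is unbounded near the end points. For discounted counts, that paper gives an informal argument only.

We ask for the smallest remainder that is valid for every source, and prove the following for alphabets of any size $k$.

- Raising the added constant from $1/2$ to $\beta_0+2/n$ gives a remainder of at most $(k-1)(\beta_0+2/n)/n$. The parameters may vary arbitrarily inside the window and may lie on the boundary (Theorem 1a).
- The coefficient $\beta_0$ is optimal among all estimators, even if there is only one change, and even if $k$ grows linearly with $n$ at a small enough rate (Theorem 1b).
- For binary KT itself, the true coefficient in the bound above is $1/2$ for every fixed $p$ and $q$. However, KT has no uniform remainder that tends to zero (Corollary 5 and Example 6).
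- The upper bounds hold for discounted counts. After a long stationary past, an added constant close to $1/4$ suffices and is asymptotically the best choice (Theorem 10).

**Related work.** The sharpest earlier results concern stationary sources. Krichevsky (1998) showed that the best add-constant rule adds $\beta_0$ and has worst-case redundancy asymptotic to $(k-1)\beta_0/n$. Braess and Sauer (2004) showed that this is not minimax, since a count-dependent rule attains the optimal $(k-1)/(2n)$. Braess et al. (2002) found the exact worst case $\ln(1+\frac{k-1}{n+1})$ of the add-one rule. The standard proof of that bound works letter by letter, so it also applies after a change. These results place the coefficient that we seek between $1/2$ and $1$.

More recently, Mourtada (2026) obtained high-probability bounds, and Shang (2026) determined the risk of every add-constant rule on every stationary source up to constant factors. Bondaschi and Gastpar (2026) extended Krichevsky's analysis to blocks of test letters. They formulate a version with differing sources but analyse the single-source case. Reznik (2026) studies weighted KT with mismatched training data. He observes, in an expansion with a sketched proof, that adding $1/2$ cancels the source-dependent part of the variance term. Corollary 5 contains a finite-sample form of this cancellation.

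Cumulative bounds for changing sources are given by Willems (1996), Mattern (2015) and Zhang et al. (2026), among others. They control a sum over time, whereas our results concern each step.

## 2 Windowed Estimation for Non-Stationary Sources

Let $x_1,\dots,x_{n+1}$ be independent letters from $\{1,\dots,k\}$, $k\ge2$, where $x_i$ has distribution $\theta_i$. The first $n$ letters form the window. Write

$$\bar\theta=\frac1n\sum_{i=1}^n\theta_i,\qquad q=\theta_{n+1}.$$

An estimator $\hat p$ is any map from windows to distributions on the alphabet. If $S_j$ is the number of occurrences of $j$ in the window, the add-$\beta$ estimator is

$$\hat p_\beta(j)=\frac{S_j+\beta}{n+k\beta},\qquad\beta>0. \tag{1}$$

The choice $\beta=1/2$ gives the estimator of Krichevsky and Trofimov (1981).

**The optimal redundancy bound.** The one-step redundancy is $R=E[-\ln\hat p(x_{n+1})]-H(q)$. Whenever $KL(q\|\bar\theta)$ is finite, independence gives

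$$R-KL(q\|\bar\theta)=\sum_{j:\,q(j)>0}q(j)\,E\ln\frac{\bar\theta(j)}{\hat p(j)}. \tag{2}$$

A *single-change source* has $\theta_1=\dots=\theta_n=p$, with $p$ strictly positive and $q$ arbitrary. We define the *excess* of an estimator and its minimax value by

$$\mathcal E(\hat p)=\sup_{p,q}\{R-KL(q\|p)\},\qquad \mathcal E^*(n,k)=\inf_{\hat p}\mathcal E(\hat p).$$

Taking $q=p$ shows that $\mathcal E(\hat p)\ge0$.

For a Poisson variable $N_\lambda$ of mean $\lambda$, put

$$D_\beta(\lambda)=E\ln(N_\lambda+\beta)-\ln\lambda,\qquad \beta_0=\inf\{\beta>0: D_\beta(\lambda)\ge0\text{ for all }\lambda>0\}.$$

This is the constant $0.50922\ldots$ of Krichevsky (1998); see also Bondaschi and Gastpar (2026). Our proofs do not use its numerical value. Finally, let

$$\beta_*(n)=\min\left\{\frac1{e-1},\ \beta_0+\frac2n\right\}<0.582 .$$

**Theorem 1.** *(a) Let $n\ge1$, $k\ge2$ and $\beta\ge\beta_*(n)$. For all $\theta_1,\dots,\theta_{n+1}$, the add-$\beta$ estimator satisfies*

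$$R\le KL(q\|\bar\theta)+\ln\left(1+\frac{(k-1)\beta}{n+\beta}\right). \tag{3}$$

*Equality holds when all the $\theta_i$ are the same point mass.*

*(b) There is an absolute constant $\alpha>0$ such that, uniformly for $1\le k-1\le\alpha n$,*

$$\mathcal E^*(n,k)=\ln\left(1+\frac{k-1}{n}\Big(\beta_0+O(1/n)\Big)\right). \tag{4}$$

The proof needs three lemmas. They rest on Frullani's integral for the logarithm, whose use for expected logarithms is discussed by Merhav and Sason (2020).

For $0<u<1$, put $s=-\ln(1-u)$ and

$$g_\beta(u)=\frac{u(1-u)^{\beta-1}}{s}=e^{-(\beta-1/2)s}\,\frac{\sinh(s/2)}{s/2}=\int_0^1e^{(t-\beta)s}\,dt. \tag{5}$$

Set $g_\beta(u)=0$ for $u\ge1$, and let $b_\beta(u)=(1-g_\beta(u))/u$ for all $u>0$. In the variable $u$, Frullani's integral says that for $y,y'\ge0$,

$$\ln\frac{y+\beta}{y'+\beta}=\int_0^1\left[(1-u)^{y'}-(1-u)^y\right]g_\beta(u)\,\frac{du}{u}. \tag{6}$$

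In particular, $\int_0^1g_\beta=\ln(1+1/\beta)$.

On $(0,1)$ we have $\partial_\beta b_\beta(u)=(1-u)^{\beta-1}$. Thus $b_\beta$ is non-decreasing in $\beta$, and

$$b_\beta(u)\ge b_{\beta'}(u)+\beta-\beta'\qquad(0<u<1,\ 0<\beta'\le\beta\le1). \tag{7}$$

We also use the classical inequality

$$0\le e^{-v}-(1-v/W)_+^W\le v^2e^{-v}/W\qquad(v\ge0,\ W\ge1). \tag{8}$$

For $v\le W$, its upper half follows from $e^v(1-v/W)^W\ge(1-v^2/W^2)^W\ge1-v^2/W$. For $v>W$ it is immediate.

**Lemma 2.** *(i) $D_\beta(\lambda)=\int_0^\infty e^{-\lambda u}b_\beta(u)\,du$.*

*(ii) We have $1/2<\beta_0\le1$ and $D_{\beta_0}\ge0$. Moreover, $D_{\beta_0}(\lambda_0)=0$ for some $\lambda_0>0$.*

*(iii) If $S$ is binomial with parameters $n$ and $\lambda/n$, then*

$$E\ln(S+\beta)-\ln\lambda\le D_\beta(\lambda)+\frac{\lambda^2}{n}\ln(1+1/\beta).$$

*Proof.* (i) We have $E(1-u)^{N_\lambda}=e^{-\lambda u}$. Equation (6) and Frullani's integral for $\ln(\lambda'/\lambda)$ therefore give

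$$D_\beta(\lambda)-D_\beta(\lambda')=\int_0^\infty(e^{-\lambda u}-e^{-\lambda'u})\,b_\beta(u)\,du.$$

Let $\lambda'\to\infty$. By Jensen's inequality,

$$-\ln E\frac{\lambda'}{N_{\lambda'}+\beta}\le D_\beta(\lambda')\le\ln(1+\beta/\lambda').$$

The expectation on the left equals $\lambda'\int_0^1e^{-\lambda'u}(1-u)^{\beta-1}du$, which tends to $1$. Hence $D_\beta(\lambda')\to0$, and (i) follows by dominated convergence.

(ii) The function $D_\beta(\lambda)$ is jointly continuous and strictly increasing in $\beta$. Since $g_1\le1$, we have $D_1\ge0$. By (5), $b_{1/2}(u)\le-u/24$ on $(0,1)$, so

$$D_{1/2}(\lambda)\le-\frac1{24}\int_0^1ue^{-\lambda u}du+\frac{e^{-\lambda}}\lambda .$$

This is negative for large $\lambda$. Thus $1/2<\beta_0\le1$ and $D_{\beta_0}\ge0$.

Fix $\beta'\in(1/2,\beta_0)$. Then $D_{\beta'}(\lambda)>0$ for $\lambda<\beta'$. The same holds for large $\lambda$, because $\lambda D_{\beta'}(\lambda)\to b_{\beta'}(0+)=\beta'-1/2$. For each $\beta\in(\beta',\beta_0)$, the function $D_\beta$ therefore takes a negative value in one fixed compact subset of $(0,\infty)$. A limit point of such arguments as $\beta\uparrow\beta_0$ is a zero of $D_{\beta_0}$.

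(iii) By (6) with $y'=0$ and by (8),

$$E\ln(S+\beta)-E\ln(N_\lambda+\beta)=\int_0^1\left[e^{-\lambda u}-(1-\lambda u/n)^n\right]g_\beta(u)\frac{du}u\le\frac{\lambda^2}n\int_0^1g_\beta .\qquad\square$$

The next lemma reduces arbitrary parameter sequences to a single integral. For unit weights, the fact that equal probabilities are the worst case goes back to Hoeffding (1956). We include general weights for use in Section 3.

**Lemma 3.** *Let $Y_i$ be finitely many independent Bernoulli variables with means $\mu_i$, and let $w_i\in[0,1]$. Put $S=\sum w_iY_i$, $W=\sum w_i$ and $\mu=ES/W$, and assume that $W\ge1$ and $\mu>0$. Define*

$$K(u)=(1-\mu u)_+^W-(1-u)_+^W,\qquad\Delta_\beta=\int_0^\infty K(u)b_\beta(u)\,du.$$

*Then*

$$E\ln\frac{S+\beta}{\mu(W+\beta)}\ge\Delta_\beta,$$

*with equality if all $w_i=1$ and all $\mu_i=\mu$.*

*Proof.* For $0<u<1$, Jensen's inequality and the weighted arithmetic-geometric mean inequality give

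$$E(1-u)^S=\prod_iE(1-uY_i)^{w_i}\le\prod_i(1-\mu_iu)^{w_i}\le(1-\mu u)^W .$$

Both steps are equalities in the binomial case. By (6),

$$E\ln\frac{S+\beta}{W+\beta}\ge-\int_0^\infty K(u)g_\beta(u)\frac{du}u.$$

Adding the Frullani integral $-\ln\mu=\int_0^\infty K(u)\,du/u$ proves the claim. $\square$

**Lemma 4.** *For real $W\ge1$ and $0<\mu\le1$,*

$$-\frac{0.3\,(\mu^{-2}-1)}{(W+1)(W+2)}\le\Delta_{1/2}\le\frac{(1-\mu)^{W+1}}{(W+1)\mu}. \tag{9}$$

*Moreover, $\Delta_\beta\ge0$ for all $\beta\ge\beta_*(W)$.*

*Proof.* Put $\lambda=W\mu$. The function

$$\frac{K(u)}u=\int_\mu^1W(1-tu)^{W-1}\mathbf 1[tu<1]\,dt$$

is non-negative and non-increasing. Direct integration gives

$$M_0:=\int_0^\infty K=\frac{\mu^{-1}-1}{W+1},\qquad M_1:=\int_0^\infty uK=\frac{\mu^{-2}-1}{(W+1)(W+2)}\le\frac{2M_0}\lambda .$$

*The value $\beta=1/2$.* On $(0,1)$ consider

$$h(u)=\frac{g_{1/2}(u)-1}{u^2}=\frac{g_{1/2}(u)-1}{s^2}\cdot\frac{s^2}{u^2}.$$

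Both factors are positive and increasing, the first by the power series of $\sinh$. Chebyshev's inequality for oppositely monotone functions, under the density $3u^2$, yields

$$-\int_0^1Kb_{1/2}=\int_0^1\frac Ku\,h\,u^2du\le3\int_0^1hu^2du\int_0^1uK\,du\le0.3\int_0^1uK\,du. \tag{10}$$

Here we used $3\int_0^1hu^2du=3(\ln3-1)<0.3$. Since $b_{1/2}>0$ on $[1,\infty)$, this gives the lower bound in (9). The upper bound follows from $\Delta_{1/2}\le\int_1^\infty K$.

As $\Delta_\beta$ is non-decreasing in $\beta$, it remains to treat $\beta=\beta_*(W)$.

*The value $\beta=1/(e-1)$.* Here $\int_0^1g_\beta=1$. By (5), $g_\beta$ is convex as a function of $s$, starts at $1$ with negative slope and tends to infinity. So $1-g_\beta$ changes sign once on $(0,1)$, from positive to negative, say at $u_0$. Hence

$$\Delta_\beta\ge\int_0^1\frac{K(u)}u(1-g_\beta(u))\,du\ge\frac{K(u_0)}{u_0}\int_0^1(1-g_\beta)=0.$$

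*The value $\beta=\beta_0+2/W<1/(e-1)$.* Put $\eta=\beta-1/2$, so that $0<\eta<0.1$.

Suppose first that $\eta\lambda\ge0.6$. By (7) and (10), $\int_0^1Kb_\beta\ge\int_0^1(\eta-0.3u)K$. For $u\ge1$ we have $b_\beta(u)>0>\eta-0.3u$. Therefore

$$\Delta_\beta\ge\eta M_0-0.3M_1\ge(\eta-0.6/\lambda)M_0\ge0 .$$

Now suppose that $\eta\lambda<0.6$. By Lemma 2(i), $\Delta_\beta=D_\beta(\lambda)-I_1-I_2$, where

$$I_1=\int_0^\infty\left[e^{-\lambda u}-(1-\mu u)_+^W\right]b_\beta(u)\,du,\qquad I_2=\int_0^1(1-u)^Wb_\beta(u)\,du.$$

From $D_{\beta_0}\ge0$ and (7) we get

$$D_\beta(\lambda)\ge\frac{2(1-e^{-\lambda})}{W\lambda}.$$

On $(0,1)$, equation (5) gives $g_\beta(u)\ge(1-u)^\eta$. Consequently $b_\beta(u)\le1$ and $b_\beta(u)\le\eta s/u\le\eta/(1-u)$ there. The second bound gives $I_2\le\eta/W$.

The bracket in $I_1$ is non-negative, and $b_\beta(u)\le\min\{1,1/u\}$ for all $u>0$. Using $b_\beta\le1$ and integrating gives $I_1\le1/(\lambda(W+1))$. Using $b_\beta\le1/u$ and (8) gives $I_1\le1/W$. Altogether,

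$$W\lambda\,\Delta_\beta\ge2(1-e^{-\lambda})-\min\{1,\lambda\}-\min\{0.1\lambda,\,0.6\}.$$

For $\lambda\le1$ the right side is at least $1.26\lambda-1.1\lambda$, by concavity. For $1\le\lambda\le2$ it is at least $1.26-1.2$. For $\lambda\ge2$ it is at least $1.72-1.6$. $\square$

*Proof for Theorem 1.* (a) We may assume that the divergence is finite. For a letter $j$ with $\bar\theta(j)>0$, apply Lemmas 3 and 4 with $Y_i=\mathbf 1[x_i=j]$ and $w_i=1$. This gives

$$E\ln\frac{\bar\theta(j)}{\hat p_\beta(j)}=\ln\frac{n+k\beta}{n+\beta}-E\ln\frac{S_j+\beta}{\bar\theta(j)(n+\beta)}\le\ln\frac{n+k\beta}{n+\beta}. \tag{11}$$

Substituting in (2) proves (3). The equality case is immediate from (1).

(b) The upper bound follows from (a). For the lower bound, we show that any estimator with small excess forces an inequality for an add-constant rule, and then test that inequality near $\lambda_0$.

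Put $d=k-1$ and $\alpha=1/(2\lambda_0)$. Below, $C$ denotes absolute constants that may change from line to line. It suffices to prove that

$$c\in[1/2,\beta_0]\ \text{ and }\ \mathcal E(\hat p)\le\ln(1+dc/n)\quad\Longrightarrow\quad\beta_0-c\le C/n. \tag{12}$$

Indeed, by (12) an excess below $\ln(1+d/(2n))$ can occur only for bounded $n$. Those $n$ are covered by enlarging the constant in (4), since $\mathcal E\ge0$.

*Step 1: comparison with add-$c$.* Let $M=n+dc$, and write $p_j=p(j)$. Taking $q$ to be the point mass at $j$, the hypothesis of (12) gives

$$E_p\ln(M\hat p(j))\ge\ln(np_j) \tag{13}$$

for every $j$ and every strictly positive $p$.

For $j\le d$ define $\phi_j=M\hat p(j)-S_j-c$, a function of the window. Then $\sum_{j\le d}\phi_j=S_k-M\hat p(k)$. Applying Jensen's inequality to (13) for the letter $k$, we get

$$\sum_{j\le d}E_p\phi_j\le0. \tag{14}$$

For $j\le d$ we have $\ln(M\hat p(j))\le\ln(S_j+c)+\phi_j/(S_j+c)$. Together with (13), this gives

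$$E_p\frac{\phi_j}{S_j+c}\ge\ln(np_j)-E_p\ln(S_j+c). \tag{15}$$

*Step 2: eliminating the estimator.* Parametrize $p$ by odds:

$$p_j=\frac{z_j}{1+Z}\quad(j\le d),\qquad p_k=\frac1{1+Z},\qquad Z=\sum_{j\le d}z_j .$$

Fix $a>0$. On the box $Q=(0,a]^d$ use the weight

$$\pi(z)=(1+Z)^n\prod_{j\le d}z_j^{c-1}.$$

The probability of a given window, multiplied by $\pi(z)$, is $\prod_{j\le d}z_j^{S_j+c-1}$. Let $F_j$ be the face $z_j=a$ of the box; for $d=1$ it is a point of unit mass. Since

$$\int_0^az_j^{S_j+c-1}dz_j=\frac a{S_j+c}\,a^{S_j+c-1},$$

summing over the finitely many windows gives

$$\int_Q\pi\,E_p\phi_j=a\int_{F_j}\pi\,E_p\frac{\phi_j}{S_j+c}.$$

Sum this over $j\le d$. Apply (14) on the left and (15) on the right. The resulting $d$ face integrals do not involve $\hat p$ and are equal by symmetry. Writing $\langle\cdot\rangle$ for the average on $F_1$ with density proportional to $\pi$, we obtain

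$$\big\langle E_p\ln(S_1+c)-\ln(np_1)\big\rangle\ge0. \tag{16}$$

*Step 3: choosing the box.* Let $\xi_1=1$, and let $\xi_2,\dots,\xi_d$ be independent on $(0,1]$ with density proportional to $\xi^{c-1}e^{\lambda_0\xi}$. Put

$$T=\sum_{j\le d}\xi_j,\qquad V=\frac{\lambda_0(T-ET)}n,\qquad a=\frac{\lambda_0}{n-\lambda_0ET}.$$

Since $\lambda_0d\le n/2$, we have $a>0$, $|V|\le1/2$ and

$$EV^2\le\frac{\lambda_0^2d}{4n^2}\le\frac{\lambda_0}{8n}.$$

Parametrize $F_1$ by $z=a\xi$. Then $1+Z=(1+aET)(1+V)$, and

$$\lambda:=np_1=\frac{\lambda_0}{1+V}\in[\tfrac23\lambda_0,\,2\lambda_0].$$

Relative to the law of $\xi$, the average $\langle\cdot\rangle$ has density proportional to $\omega=(1+V)^ne^{-nV}$. For $|V|\le1/2$ we have $e^{-nV^2}\le\omega\le1$. Jensen's inequality gives $E\omega\ge e^{-\lambda_0/8}$, and so

$$\langle V^2\rangle\le e^{\lambda_0/8}EV^2\le C/n .$$

*Step 4: conclusion.* The function $D_{\beta_0}$ is smooth and non-negative and vanishes at $\lambda_0$. Hence $D_{\beta_0}(\lambda)\le CV^2$ on the range above. Also

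$$\partial_\beta D_\beta(\lambda)=E\frac1{N_\lambda+\beta}\ge\frac1{\lambda+\beta}.$$

With Lemma 2(iii) and $c\ge1/2$, these facts give

$$E_p\ln(S_1+c)-\ln\lambda\le D_c(\lambda)+\frac Cn\le CV^2+\frac Cn-\frac{\beta_0-c}{2\lambda_0+1}.$$

Averaging and using (16) proves (12). $\square$

The same lemmas settle the behaviour of KT itself.

**Corollary 5.** *For every source with $KL(q\|\bar\theta)<\infty$, windowed KT satisfies*

$$R\le KL(q\|\bar\theta)+\ln\left(1+\frac{k-1}{2n+1}\right)+\frac{0.3}{(n+1)(n+2)}\sum_{j:\,q(j)>0}q(j)\left(\bar\theta(j)^{-2}-1\right). \tag{17}$$

*For a single-change source it also satisfies*

$$R\ge KL(q\|p)+\ln\left(1+\frac{k-1}{2n+1}\right)-\sum_jq(j)\frac{(1-p_j)^{n+1}}{(n+1)p_j}.$$

*In particular, for fixed $p$ and $q$, we have $R=KL(q\|p)+\frac{k-1}{2n}+O(n^{-2})$.*

*Proof.* Insert Lemma 3 and (9) into the identity in (11), and use (2). For the lower bound, use the equality case of Lemma 3. $\square$

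The coefficient of Sunehag et al. (2012) quoted in the introduction always exceeds $1/2$, so Corollary 5 improves it for every pair of parameters.

**Example 6.** Let $k=2$, $p=(\lambda_0/n,\,1-\lambda_0/n)$ and $q=(1/2,1/2)$, and fix $\beta<\beta_0$. In (2), apply Lemma 2(iii) to the first letter and Jensen's inequality to the second. For the add-$\beta$ estimator this gives

$$\liminf_{n\to\infty}\{R-KL(q\|p)\}\ge-\tfrac12D_\beta(\lambda_0)>0 .$$

Thus the excess stays bounded away from zero for every fixed $\beta<\beta_0$, including KT. For every fixed $\beta>\beta_0$ it is of order $1/n$.

For Bernoulli parameters confined to an interval, Sunehag et al. (2012, Corollary 5) have a remainder $C/n$, where $C$ depends on the distance to $0$ and $1$. A slightly larger added constant removes this dependence.

**Corollary 7.** *Suppose that the Bernoulli parameters of $x_1,\dots,x_{n+1}$ lie in $[\theta_L,\theta_R]\subseteq[0,1]$. The add-$\beta_*(n)$ estimator satisfies*

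$$R\le\max\{KL(\theta_L\|\theta_R),\,KL(\theta_R\|\theta_L)\}+\beta_*(n)/n .$$

*Proof.* The divergence is jointly convex, so its maximum over $[\theta_L,\theta_R]^2$ is attained at a corner. Now apply (3). $\square$

**Remark 8.** For stationary sources, Theorem 1(a) says that the worst-case redundancy of add-$\beta$ is exactly $\ln(1+\frac{(k-1)\beta}{n+\beta})$, for all $n$, $k$ and $\beta\ge\beta_*(n)$. This extends the formula of Braess et al. (2002) for $\beta=1$. It also gives a finite-sample form of Krichevsky's upper bound.

**Sources with geometric drift.** We take the drift condition of Sunehag et al. (2012) in the two-sided form in which they apply it.

**Definition 9.** *A source has geometric drift $\delta$ if $e^{-\delta}\theta_i(j)\le\theta_{i+1}(j)\le e^\delta\theta_i(j)$ for all $i$ and $j$.*

For such a source, $\ell(j)=\ln(\bar\theta(j)/q(j))$ lies in $[-n\delta,n\delta]$ on the common support. Hoeffding's lemma gives $0=\ln E_qe^\ell\le E_q\ell+(n\delta)^2/2$. In other words, $KL(q\|\bar\theta)\le(n\delta)^2/2$. With $\beta=\beta_*(n)$, Theorem 1 yields

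$$R\le\frac{(n\delta)^2}2+\frac{0.582\,(k-1)}n .$$

For $0<\delta\le1$, the window length $n=\lfloor((k-1)/\delta^2)^{1/3}\rfloor$ gives

$$R\le2\big((k-1)\delta\big)^{2/3},$$

however small the letter probabilities are. The earlier estimate $n\delta+C/n$ gives only order $\sqrt\delta$, and only away from the boundary.

## 3 Estimation with Discounted Counts

Fix a discount rate $0<\gamma<1$. After $m\ge1$ letters, give $x_i$ the weight $(1-\gamma)^{m-i}$. The total weight is

$$W=1/\gamma-r\ge1,\qquad\text{where }r=(1-\gamma)^m/\gamma .$$

In this section $S_j$ is the weighted count of $j$, $\bar\theta$ is the weighted average of $\theta_1,\dots,\theta_m$, and $q=\theta_{m+1}$. The discounted add-$\beta$ estimator is $(S_j+\beta)/(W+k\beta)$. If the newest letter is discounted as well, as in Sunehag et al. (2012), the only effect is to replace $\beta$ by $\beta/(1-\gamma)$. A single-change source now has $\theta_1=\dots=\theta_m=p$, and the excess is defined as before.

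**Theorem 10.** *(a) For every source and every $\beta\ge\beta_*(W)$, the discounted add-$\beta$ estimator satisfies*

$$R\le KL(q\|\bar\theta)+\ln\left(1+\frac{(k-1)\beta}{W+\beta}\right). \tag{18}$$

*For $\beta=1/2$, the bound (17) holds with $W$ in place of $n$.*

*(b) For single-change sources, (18) also holds whenever $\beta\ge\frac14+4\gamma+r$.*

*(c) For fixed $k$, as $\gamma\to0$ and $r\to0$, the infimum over $\beta>0$ of the excess of discounted add-$\beta$ is $(1+o(1))(k-1)\gamma/4$.*

Part (b) allows constants far below $\beta_0$, so it needs an inequality that uses the geometric form of the weights.

**Lemma 11.** *Let $Y_0,Y_1,\dots$ be independent Bernoulli variables with common mean $\mu>0$. Let $w_i=(1-\gamma)^i$ and $S=\sum_{i\ge0}w_iY_i$. If $\beta\ge\frac14+4\gamma$, then*

$$E\ln\frac{S+\beta}{1/\gamma+\beta}\ge\ln\mu .$$

*Proof.* If $\gamma\ge1/12$, then $\beta\ge7/12>1/(e-1)$. The claim then follows by applying Lemmas 3 and 4 to partial sums and passing to the limit.

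Assume that $\gamma<1/12$. Since $S\le1/\gamma$, the left side is non-decreasing in $\beta$. We may therefore take $\beta=\beta'+3\gamma$, where $\beta'=\frac14+\gamma$.

Let $f(\mu)=E\ln(S+\beta)$. We show that $f'(\mu)\le1/\mu$; integrating from $\mu$ to $1$ then proves the lemma. With $S^{(i)}=S-w_iY_i$,

$$f'(\mu)=\sum_iE\ln\frac{S^{(i)}+w_i+\beta}{S^{(i)}+\beta},\qquad\frac1\mu=\sum_iE\frac{w_i}{S^{(i)}+w_i}.$$

The first identity is the Margulis-Russo formula. It passes to the infinite sum because the truncated terms converge uniformly in $\mu$ and the $i$th is at most $w_i/\beta$. The second identity is the expectation of $\sum_iw_iY_i/S=1$.

For $s>0$ put

$$v_i=1-e^{-sw_i},\qquad L_i=Ee^{-sS^{(i)}},\qquad L=Ee^{-sS}=(1-\mu v_i)L_i,$$

$$B_i=w_ie^{-sw_i}-e^{-\beta's}v_i/s,\qquad A(s)=(1-e^{-s})/s .$$

Writing the two identities as Laplace integrals gives

$$\frac1\mu-f'(\mu)=\sum_i\int_0^\infty\left[LB_i+\mu v_iL_iB_i+L_ie^{-\beta's}v_i\,\frac{1-e^{-3\gamma s}}s\right]ds. \tag{19}$$

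Each of the three terms is bounded in absolute value by $L_i(w_ie^{-sw_i}+e^{-\beta's}v_i/s)$. The integrals of these bounds have a finite sum, so we may rearrange freely.

We need three estimates:

$$w_ie^{-sw_i}\le v_i/s\le A(s), \tag{20}$$

$$\gamma\sum_iw_ie^{-sw_i}\ge\max\{e^{-\gamma s},\,1-\gamma\}\,A(s), \tag{21}$$

$$\gamma\sum_iv_i\le\int_0^sA(t)\,dt\le e^{s/4}sA(s). \tag{22}$$

The first is elementary. For the others, note that $\gamma w_i$ is the length of $[w_{i+1},w_i]$. For $w$ in this interval we have $w_i\le w+\gamma$ and $w_i\le w/(1-\gamma)$. Integrating the two resulting lower bounds on $e^{-sw_i}$ over $w\in(0,1]$ gives (21). The first half of (22) follows in the same way, because $(1-e^{-sw})/w$ decreases in $w$.

For the second half of (22), both sides vanish at $s=0$. After differentiating and multiplying by $e^{s/2}$, it suffices to show that

$$\frac{\sinh(s/2)}{s/2}\le\tfrac14e^{3s/4}+\tfrac34e^{-s/4}.$$

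Compare the coefficients of $s^l/l!$. On the right they are $(3^l+3(-1)^l)/4^{l+1}\ge0$. On the left they are $2^{-l}/(l+1)$ for even $l$ and zero for odd $l$. They agree at $l=0$. For even $l\ge2$, the one on the right is at least $\frac9{16}2^{-l}$. This proves (22).

By (21), (22) and the choice of $\beta'$, we have $\sum_iB_i\ge0$ for every $s$. So the first terms in (19) have a non-negative total.

It remains to show that, for each $i$, the third term compensates for the second. Since $sw_i\ge v_i$, we have $w_ie^{-sw_i}\ge v_i(1-v_i)/s$. Hence $B_i\ge-e^{-\beta's}v_i^2/s$, and (20) gives

$$\mu v_iL_iB_i\ge-\mu AL_ie^{-\beta's}v_i^2 .$$

By (20) and (21),

$$-\frac{L_i'}{L_i}=\sum_{l\ne i}\frac{\mu w_le^{-sw_l}}{1-\mu v_l}\ge\frac{1-2\gamma}\gamma\,\mu A .$$

We integrate by parts. The boundary terms vanish, and $v_i'=w_ie^{-sw_i}\le A$, so

$$\int_0^\infty\mu AL_ie^{-\beta's}v_i^2\,ds\le\frac\gamma{1-2\gamma}\int_0^\infty L_i\big(e^{-\beta's}v_i^2\big)'\,ds\le\frac{2\gamma}{1-2\gamma}\int_0^\infty L_ie^{-\beta's}v_iA\,ds .$$

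Finally, $2\gamma/(1-2\gamma)\le3\gamma$, and concavity gives $3\gamma A\le(1-e^{-3\gamma s})/s$. The last expression is therefore at most the integral of the third term. Thus (19) is non-negative. $\square$

*Proof for Theorem 10.* (a) Lemmas 3 and 4 allow arbitrary weights in $[0,1]$. The proofs of (3) and (17) therefore apply with $W$ in place of $n$.

(b) Extend the past to an infinite independent sequence with law $p$. This increases each count by at most $r$. Lemma 11, applied with the constant $\beta-r$, gives

$$E\ln(S_j+\beta)\ge\ln\big(p_j(1/\gamma+\beta-r)\big)=\ln\big(p_j(W+\beta)\big).$$

The bound follows as in (11).

(c) The upper bound follows from (b). For the lower bound, first let $\beta\ge1/4$. Take $q$ to be a point mass and let $p$ tend to it. The excess is at least

$$\ln\left(1+\frac{(k-1)\beta}{W+\beta}\right)\ge\ln\left(1+\frac{k-1}{4W+1}\right)=(1+o(1))\frac{(k-1)\gamma}4 .$$

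For $\beta<1/4$, take $p=q$ uniform. Then $R=-E\ln(1+U)$, where $U=(kS_1-W)/(W+k\beta)$. Uniformly in such $\beta$,

$$EU=0,\qquad EU^2=\frac{(k-1)\sum_{i<m}(1-\gamma)^{2i}}{(W+k\beta)^2}=(1+o(1))\frac{(k-1)\gamma}2,\qquad|EU^3|\le\frac{k^3}{W^2}.$$

The inequality $-\ln(1+U)\ge-U+U^2/2-U^3/3$ completes the proof. $\square$

**Remark 12.** Sunehag et al. (2012) expected discounting to be slightly better than windowing after a long stationary stretch. Our results give a precise version of this. Choose $\gamma=2/(n+1)$, so that over a long history the discounted weights and a window of length $n$ have the same mean age $(n-1)/2$. For fixed $k$, discounting then achieves excess $(1/2+o(1))(k-1)/n$. By Theorem 1(b), every estimator restricted to the window has excess at least $(\beta_0-o(1))(k-1)/n$.

## 4 Consequences for Compression and for Detecting Change Points and Outliers

**Compression.** Use $\beta=1/(e-1)$ and a window of length $n$, and use all available letters until the window has filled. Theorem 1(a) then applies at every step after the first.

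Consider a piecewise stationary source with $h$ changes. If the last $l$ letters have the current distribution $q$, where $1\le l\le n$, then $\bar\theta\ge(l/n)q$. Hence $KL(q\|\bar\theta)\le\ln(n/l)$, and these bounds sum to at most $n$ over $l$. The first letter after a change costs at most $\ln(k+n/\beta)$. The total expected redundancy on $N$ letters is therefore at most

$$\ln k+(k-1)\beta\left(\frac Nn+\ln n\right)+h\left(n+\ln\Big(k+\frac n\beta\Big)\right).$$

This bound places no condition on the sizes of the jumps or on the smallest letter probability.

**Change point and outlier scores.** A detector gives the letter $j$ the score $-\ln\hat p(j)$. For $\beta\ge\beta_*(n)$, Jensen's inequality and (11) give

$$-\ln\left(\bar\theta(j)+\frac\beta n\right)\le E[-\ln\hat p_\beta(j)]\le-\ln\bar\theta(j)+\frac{(k-1)\beta}n .$$

So estimation inflates the expected score of every letter by at most $(k-1)\beta/n$, however rare that letter is. A stationary redundancy bound does not give this guarantee, because it weights each letter by its probability and so gives little weight to the letters that are flagged as outliers. Theorem 1(b) shows that $\beta_0$ is the smallest coefficient for which such a guarantee is possible asymptotically.

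## 5 Conclusion

For independent letters with arbitrarily varying distributions, a windowed add-constant rule pays the divergence from the window average plus a remainder that does not depend on the source. The optimal coefficient of this remainder, over all estimators, is Krichevsky's constant $\beta_0$. The upper bound carries over to discounting, where the constant $1/4$ takes the place of $\beta_0$ among add-constant rules after a long stationary past. We have not determined the minimax excess for alphabets larger than $\alpha n$. Our proofs use independence, so sources with memory would require further arguments.

## References

Bondaschi, M. & Gastpar, M. (2026), 'Batch universal prediction via conditional additive smoothing', arXiv:2610.41859.

Braess, D., Forster, J., Sauer, T. & Simon, H. U. (2002), How to achieve minimax expected Kullback-Leibler distance from an unknown finite distribution, *in* 'Algorithmic Learning Theory', Springer, pp. 380–394.

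Braess, D. & Sauer, T. (2004), 'Bernstein polynomials and learning theory', *Journal of Approximation Theory* **128**(2), 187–206.

Hoeffding, W. (1956), 'On the distribution of the number of successes in independent trials', *Annals of Mathematical Statistics* **27**(3), 713–721.

Krichevsky, R. E. (1998), 'Laplace's law of succession and universal encoding', *IEEE Transactions on Information Theory* **44**, 296–303.

Krichevsky, R. E. & Trofimov, V. K. (1981), 'The performance of universal encoding', *IEEE Transactions on Information Theory* **27**(2), 199–207.

Mattern, C. (2015), 'On probability estimation by exponential smoothing', arXiv:1501.01202.

Merhav, N. & Sason, I. (2020), 'An integral representation of the logarithmic function with applications in information theory', *Entropy* **22**(1), 51.

Mourtada, J. (2026), 'Estimation of discrete distributions in relative entropy, and the deviations of the missing mass', *Mathematical Statistics and Learning* **9**, 69–144.

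O'Neill, A., Hutter, M., Shao, W. & Sunehag, P. (2012), Adaptive context tree weighting, *in* 'Data Compression Conference', IEEE Computer Society, pp. 317–326.

Reznik, Y. A. (2026), 'Optimal weighting of training data in adaptive coding', arXiv:2609.27783.

Shang, Z. (2026), 'Instance-specific sharp convergence rate of the add-λ estimator via feature space decomposition', arXiv:2611.01828.

Sunehag, P., Shao, W. & Hutter, M. (2012), Coding of non-stationary sources as a foundation for detecting change points and outliers in binary time-series, *in* 'Australasian Data Mining Conference'.

Willems, F. M. J. (1996), 'Coding for a binary independent piecewise-identically-distributed source', *IEEE Transactions on Information Theory* **42**(6), 2210–2217.

Yamanishi, K. & Takeuchi, J. (2002), A unifying framework for detecting outliers and change points from non-stationary time series data, *in* 'Proceedings of the Eighth ACM SIGKDD International Conference on Knowledge Discovery and Data Mining', ACM, pp. 676–681.

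Zhang, Y.-J., Wang, Y.-X., Zhao, P. & Jamieson, K. (2026), 'Universal dynamic portfolios', arXiv:2609.34643.
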